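# Weight Sharing Reverses Derandomization: Why Deep Networks Need Irrelevant Inputs, and When They Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsikouras et al. (2025) proved that a network with a dense first layer ignores all irrelevant Gaussian inputs at every second-order stationary point (SOSP), under any positive weight decay. We determine what happens when the first layer is shared across positions, as in convolutional networks and transformers. The conclusion can be reversed, by an exponential margin. For a linear teacher with $k$ outputs, a deep ReLU network that reads one channel of pure noise reaches near-zero risk with squared weight norm $O(\log k)$. Every network that ignores the noise, whatever its width, needs squared norm $\Omega(k)$ to beat the zero predictor by a constant. Over a wide range of weight decays, therefore, every useful solution depends on the noise and becomes useless when the noise is removed. The separation extends to residual networks and to transformers with relative position encodings, and a weaker form holds for every smooth teacher of Jacobian rank at least two. We also give an exact criterion for positional embeddings to restore structure discovery. Above an explicit weight decay every SOSP ignores the noise, and below it even global minimizers can fail to. The embedding dimension needed for arbitrarily small weight decay equals the orthogonal rank of the graph of interacting positions.

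## 1 Introduction

A common explanation for the success of neural networks (NNs) is that training finds the few input directions that matter and discards the rest. Teacher models make this precise. The label depends on the input through a subspace $U$, and *structure discovery* means that the component $W_\perp$ of the first-layer weights orthogonal to $U$ vanishes.

Mousavi-Hosseini et al. (2023) proved this for two-layer networks with Gaussian inputs and strong weight decay. Tsikouras et al. (2025) removed the restrictions on depth, loss and regularization strength. Their derandomization lemma shows that a trainable bias can take over any role played by Gaussian noise, without paying weight decay.

That argument needs a separate bias for every preactivation. Convolutional networks, graph networks and transformers apply the same weights and the same bias at every position, while the noise differs from position to position. This raises the question:

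> *Do networks with shared weights discard irrelevant inputs, and if not, what makes them do so?*

**Why sharing the bias matters.** Take two positions with independent standard Gaussian inputs, let $z_t=wx_t+b$, and consider
$$f(w,b)=\mathbb E\big[((z_1-z_2)^2-1)^2\big]+\lambda w^2=12w^4-(4-\lambda)w^2+1 .$$
For $\lambda<4$ every minimizer has $w\ne0$, because only the noise can tell the positions apart. With separate biases, $b_1-b_2=1$ and $w=0$ is optimal. This loss explicitly rewards breaking symmetry. We show that ordinary deep networks with the square loss have the same incentive, even when the label is a linear function of any single position.

**Discussion on solution concepts.** Our positive results hold at all SOSPs, or at all local minima when the network is not smooth. Our main negative result holds at every point whose objective is appreciably better than that of the zero network. No choice of optimizer avoids it.

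**Summary of contributions.** We study objectives of the form
$$f(W,B)=\mathbb E\big[g(Wx_1+B\phi_1,\dots,Wx_T+B\phi_T;\,y)\big]+\lambda\|W\|_F^2. \tag{1}$$
Here $x_t\in\mathbb R^d$ is the input at position $t$, and $\phi_t\in\mathbb R^r$ is a fixed positional feature. The *head* $g$ consists of the remaining layers and the loss. A shared bias corresponds to $\phi_t=1$, and a learned absolute embedding to $\phi_t=e_t$.

**Informal version of Lemma 3.1.** Structure discovery has a sharp threshold at $\lambda=\Gamma\mu/2$. Here $\Gamma$ bounds how strongly the head couples different positions, and $\mu$ measures how far the features of interacting positions are from being orthogonal.

**Structure discovery in NNs.** With a shared bias, irrelevant noise can reduce the weight norm needed for a linear task exponentially (Theorems 4.1 and 4.2). The network uses the noise to assign different output coordinates to different positions, and so passes $k$ signals through two channels. At large depth, near-optimal networks use the noise for every smooth teacher of rank at least two (Theorem 4.3). Position-dependent biases remove this dependence in the same architectures (Theorem 4.5).

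**Results in other domains.** For local architectures, the required number of positional features is exactly an orthogonal rank. For attention, a Johnson–Lindenstrauss (JL) embedding of the positions suffices. For weak signals, a network that computes a JL sketch seeded by the noise has optimal norm up to a constant, and noise first reduces the order of this norm at depth five.

## 2 Notation and preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|$ for the operator norm, and $\sigma(u)=u_+=\max(u,0)$. For the teacher subspace $U\subsetneq\mathbb R^d$, let $P_\perp$ project onto $U^\perp$. Set $x^\perp=P_\perp x$, $x^\parallel=x-x^\perp$ and $W_\perp=WP_\perp$. The matrix $\Phi\in\mathbb R^{T\times r}$ has rows $\phi_t$.

**Assumption 2.1 (Data).** The vectors $x_1^\perp,\dots,x_T^\perp$ are independent standard Gaussians on $U^\perp$. They are independent of $(x_1^\parallel,\dots,x_T^\parallel,y)$, which has an arbitrary law with finite second moments.

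This assumption is in force throughout.

**Definition 2.2 (Smooth heads).** A head is *smooth* if $g(\cdot;y)$ is $C^2$ with uniformly bounded Hessian and $\mathbb E|g(0;y)|+\mathbb E|\nabla g(0;y)|^2<\infty$. Write $\nabla^2_{st}g$ for the Hessian block of positions $s,t$. The head has *interaction graph* $\mathcal G$ if $\nabla_{st}^2g=0$ for all non-adjacent $s\neq t$. It has *coupling at most* $\Gamma$ if $\sum_{s\ne t}\|\nabla^2_{st}g\|\le\Gamma$ everywhere.

**Definition 2.3.** A point is a *$(\rho,\eta)$-SOSP* of $f$ if $|\nabla f|\le\rho$ and $\nabla^2f\succeq-\eta I$ there. It is an *SOSP* if $\rho=\eta=0$.

Under standard smoothness conditions, perturbed gradient descent finds approximate SOSPs efficiently (Jin et al., 2017). An SOSP in all parameters remains one when the parameters of the head are frozen, so the positive results cover fully trained networks. Convolutions with overlapping windows also fit (1): stack the taps of the filter in $W$, and let the head shift and add.

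## 3 Main contribution: a sharp derandomization lemma for shared weights

Call a matrix $M\succeq0$ *admissible* if $\phi_t^\top M\phi_t=1$ for all $t$. Define the *coherence*
$$\mu(M)=\max_{\{s,t\}\in\mathcal G}|\phi_s^\top M\phi_t|,\qquad \mu(\Phi,\mathcal G)=\min_{M\text{ admissible}}\mu(M).$$
An empty maximum is $0$ and an empty minimum is $\infty$. Otherwise the minimum is attained, since the admissible Gram matrices $\Phi M\Phi^\top$ form a compact set.

**Lemma 3.1 (Derandomization under weight sharing).** Fix $\Phi$, $\mathcal G$ and $\Gamma,\lambda>0$. Consider smooth heads with interaction graph $\mathcal G$ and coupling at most $\Gamma$.

(a) For every such head and every admissible $M$, each $(\rho,\eta)$-SOSP of (1) satisfies
$$\|W_\perp\|_F\le\frac{\rho}{2\lambda-\Gamma\mu(M)-\eta\operatorname{tr}M},$$
provided the denominator is positive. In particular, if $2\lambda>\Gamma\mu(\Phi,\mathcal G)$, every SOSP has $W_\perp=0$.

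(b) If $2\lambda<\Gamma\mu(\Phi,\mathcal G)$, there are data and such a head for which (1) attains its minimum and every global minimizer has $W_\perp\ne0$.

**Proof sketch.** Let $H_{st}=\mathbb E\nabla^2_{st}g$. By Stein's lemma, the gradient in $W_\perp$ involves only $\sum_tH_{tt}$. Second-order stationarity in $B$ controls $\sum_{s,t}(\phi_s^\top M\phi_t)H_{st}$. These sums differ by at most $\Gamma\mu(M)$. If no admissible $M$ is good enough, a separating hyperplane supplies the Hessian of a head that rewards noise and rewards no positional pattern. The full proof is in Appendix B. ∎

**Remark 3.2.** For $T=1$ and $\phi_1=1$, part (a) is the lemma of Tsikouras et al. (2025), whose proof we follow. For a shared bias and any graph with an edge, $\mu=1$. Arbitrarily small weight decay then no longer suffices.

## 4 Structure discovery in neural networks

The head in Lemma 3.1(b) is chosen adversarially. We now turn to standard networks with all layers trained.

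In the *repeated-signal model*, $x_t=(s,\xi_t)$. The signal $s\in\mathbb R^k$ is common to all positions, $\xi_t\sim\mathcal N(0,I_{d-k})$ is independent noise, and $y$ is a function of $s$. A *pooled network* of depth $L\geq2$ is
$$F(x_1,\dots,x_T)=\frac1T\sum_{t=1}^TN(W_1x_t+b_1),\qquad N(z)=W_L\,\sigma(\cdots W_2\,\sigma(z)+b_2\cdots)+b_L .$$
This is a convolutional network on disjoint patches, followed by average pooling. We write $W=W_1$ and define
$$\mathcal R=\frac{\mathbb E|F-y|^2}{\mathbb E|y|^2},\qquad C=\sum_{l=1}^L\|W_l\|_F^2,\qquad J=\mathcal R+\lambda C .$$
The zero network has $J=1$. The *clean risk* $\mathcal R_0$ is the risk when every $\xi_t$ is set to zero. If $W_\perp=0$, then $\mathcal R=\mathcal R_0$.

### 4.1 Networks that cannot learn without noise

**Theorem 4.1 (Exponential separation).** Let $s\sim\mathcal N(0,I_k)$, $y=s$, $d>k$ and $\varepsilon\in(0,1/3)$. There is $A=A(\varepsilon)$ such that the following holds for all $L\ge5$, all $T\ge Ak$ and all hidden widths at least $4k+1$.

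(a) Some pooled network has $\mathcal R\le\varepsilon$ and $C\le C_*:=2L(Ak^{11})^{1/L}$.

(b) Every pooled network has $\mathcal R_0\ge1-3\sqrt{C/k}$.

Consequently, if $9/(\varepsilon^2k)\le\lambda\le\varepsilon/C_*$, then $\inf J\le2\varepsilon$, and every network with $J<1-\varepsilon$ satisfies
$$W_\perp\ne0\qquad\text{and}\qquad\mathcal R_0\ge1-\varepsilon .$$

The range of $\lambda$ is nonempty for every fixed $L\ge12$ once $k$ is large. At depth $L=\lceil11\log k\rceil$ we have $C_*=O(\log k)$, whereas ignoring the noise requires $C=\Omega(k)$. Each patch is a standard Gaussian vector and determines the label exactly. Nevertheless, every good network does essentially no better than the zero predictor on denoised inputs.

**Proof sketch.** For (a), each position uses its noise to select one coordinate of $s$. It carries that coordinate and the noise through the middle layers, then writes the coordinate to the correct output. Pooling reassembles $s$. Only five matrices are large, and rescaling spreads their norms over all $L$ layers. For (b), the output of any network on clean inputs can be approximated from messages carrying $O(\sqrt{kC})$ nats about $s$. Predicting $s$ requires $\Omega(k)$ nats. The full proof is in Appendices C.1 and C.2. ∎

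The separation survives several changes of architecture. In the next theorem, $C$ is the sum of squares of all weights other than biases.

**Theorem 4.2 (Convolutions, skip connections and attention).** Take the data of Theorem 4.1, with $A=A(\varepsilon)$ large enough and $T\ge Ak$.

(a) Suppose the layers are circular convolutions with at most $q$ taps and shared biases. Then Theorem 4.1(a) holds, and every network has $\mathcal R_0\ge1-3\sqrt{qC/k}$.

(b) Consider a transformer without normalization layers. It has an affine token embedding, $L\ge4$ residual ReLU blocks, at most $L$ residual softmax attention blocks, mean pooling and an affine readout. Attention may use masks and rotary or relative encodings in its logits. Every such network has $\mathcal R_0\ge1-10\sqrt{LC/k}$. If the widths are at least $A(k+L)$, some such network has $\mathcal R\le\varepsilon$ and $C\le4(L+1)(Ak^{15})^{1/(2L+2)}$.

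**Proof.** See Appendix C.3. ∎

At logarithmic depth, part (b) separates $O(\log k)$ from $\Omega(k/\log k)$. The preference for noise is also not special to linear teachers or large $k$.

**Theorem 4.3 (Every teacher of rank at least two).** Let $s$ have any law with support $[0,1]^k$. Let $y=h(s)$, where $h:\mathbb R^k\to\mathbb R^p$ is $C^\infty$ and its Jacobian has rank $q\ge2$ at some point of $(0,1)^k$. There is $A=A(h)$ such that the following holds for each $L\ge5$.

(a) For every $\varepsilon>0$, if $T$ and the widths are large enough, some pooled network has $\mathcal R\le\varepsilon$ and $C\le L+A$.

(b) There is $\varepsilon_0>0$, independent of $T$ and the widths, such that $C\le qL-A$ implies $\mathcal R_0\ge\varepsilon_0$.

Consequently, suppose $L\ge2A+2$ and $0<\lambda<\varepsilon_0/(L+A+2)$. For large enough $T$ and widths, every network with $J\le\inf J+\lambda$ has $W_\perp\neq0$ and $\mathcal R_0\ge\varepsilon_0$.

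**Proof.** See Appendix C.4. ∎

**Remark 4.4 (Isotropic Gaussian inputs).** The repetition can come from the network rather than the data. Let the entire input be $\mathcal N(0,I_{Td})$, and let $y=s:=T^{-1/2}\sum_tx_t^\parallel$. Let the first layer be a circular convolution with $T$ taps. It ignores all directions irrelevant to $y$ exactly when every tap equals $T^{-1/2}[V,0]$ for one matrix $V$. It then computes $Vs+b$ at each position, at cost $\|V\|_F^2$. Adding $[0,V']$ to the central tap adds $V'\xi_t$, at cost $\|V'\|_F^2$. The separation of Theorem 4.1 therefore also holds for standard Gaussian inputs and a linear multi-index teacher.

### 4.2 The case for positional embeddings

We say that the first-layer bias has *period* $r$ if it may depend on $t\bmod r$. The following result needs no smoothing of the ReLU.

**Theorem 4.5.** Let $\lambda>0$.

(a) Suppose $\phi_t=e_t$, and $g$ is measurable with $|g(z;y)|\le c(1+|z|^2+|y|^2)$ for some $c$. Then every local minimum of (1) has $W_\perp=0$.

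(b) For pooled networks with period $r$ and any data satisfying Assumption 2.1, every local minimum with $J\le1$ has $W_\perp=0$, provided
$$r\,\mathbb E|y|^2>\lambda^{-L}(L-1)^{-(L-1)} .$$

(c) In the setting of Theorem 4.1 with period $r$, every network has $\mathcal R_0\ge1-3\sqrt{rC/k}$. If $k$ divides $r$ and $T$, the bounds of Theorem 4.1(a) are attained with $W_\perp=0$.

**Proof.** See Appendix C.5. ∎

Thus the transformer of Theorem 4.2(b) must use the noise when its position encodings are only relative, and never uses it at a local minimum when it has unpenalized learned absolute embeddings. For pooled networks with $L=\lceil 11\log k\rceil$ and $\lambda=\varepsilon/C_*$, a period of $k^{O_\varepsilon(1)}$ suffices, however large $T$ is. A period of $o(k/\log k)$ leaves every useful network dependent on the noise.

## 5 Other applications

### 5.1 Local architectures and orthogonal rank

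The *orthogonal rank* $\operatorname{orth}(\mathcal G)$ is the least $r$ for which the vertices can be assigned unit vectors in $\mathbb R^r$ with adjacent vertices orthogonal (cf. Lovász, 1979).

**Theorem 5.1.** There exist $r$ positional features that force $W_\perp=0$ at every SOSP, for all $\lambda>0$, all data and all smooth heads with interaction graph $\mathcal G$, if and only if $r\ge\operatorname{orth}(\mathcal G)$.

**Proof.** By Lemma 3.1, the property holds exactly when $\mu(\Phi,\mathcal G)=0$. In that case the vectors $M^{1/2}\phi_t$ form the required assignment. Conversely, use such an assignment as the features and take $M=I$. ∎

For example, suppose the loss is a sum of terms, each depending on $n\le T$ consecutive positions. Exactly $n$ features are needed: each window is a clique, and one-hot features of period $n$ suffice. For $n\times n$ receptive fields in an image, the answer is $n^2$.

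### 5.2 Johnson–Lindenstrauss embeddings

Attention couples all positions, so Theorem 5.1 asks for $T$ features. For a fixed $\lambda$, logarithmically many are enough.

Call a transformer *smooth* if it meets two conditions. First, its queries, keys and values are bounded functions of a token, with bounded first and second derivatives. This holds after the normalization $z\mapsto z/\sqrt{1+|z|^2}$. Second, its tokenwise layers and its loss have bounded first and second derivatives. All these maps are $C^2$, and the loss is integrable and is averaged over positions or applied after pooling.

**Theorem 5.2.** Let $\mathcal G$ be the complete graph.

(a) There are $r=\lfloor4(\Gamma/\lambda)^2\log T\rfloor+1$ features such that, for every smooth head of coupling at most $\Gamma$, each $(\rho,\eta)$-SOSP with $\eta r<\lambda$ has $\|W_\perp\|_F\le\rho/(\lambda-\eta r)$.

(b) Let $\epsilon=2\lambda/\Gamma\in[T^{-1/2},1/4)$. Any features that force $W_\perp=0$ at all SOSPs, for all such heads and all data, have $r\ge c\,\epsilon^{-2}\log T/\log(1/\epsilon)$. Here $c>0$ is absolute.

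(c) A smooth transformer of any depth has coupling bounded independently of $T$, in terms of its architecture and the bounds above.

**Proof.** See Appendix D.1. ∎

JL embeddings also appear on the negative side. When the signal is weak, a network can use the signs of the noise as a random projection, and this is optimal up to a constant.

**Theorem 5.3.** In the repeated-signal model, let $s\sim\mathcal N(0,\delta^2I_k)$, $y=s$ and $\varepsilon\in(0,1)$.

(a) Every pooled network with $\mathcal R\le\varepsilon$ has $C\ge L\big((1-\sqrt\varepsilon)k\big)^{\min(1,4/L)}$.

(b) Let $L\ge4$, $d\ge2k$ and $T\ge k/\varepsilon$, with widths at least $4k$. For all small enough $\delta$, some pooled network has $\mathcal R\le\varepsilon$ and $C\le L(3k)^{4/L}$.

**Proof.** See Appendix D.2. ∎

Theorem 4.1(b) holds for every $\delta$. Five is therefore the smallest depth at which noise can lower the order of the cost of this task.

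## 6 Conclusion

Structure discovery depends on how the biases are shared. With a separate bias at each position, irrelevant Gaussian inputs are discarded. With one shared bias, they can be worth an exponential factor in norm, and weight decay then forces the network to use them. Lemma 3.1 locates the boundary for arbitrary positional features.

The results have limits. They concern the population objective, and we do not show that gradient descent reaches the networks that use noise. The negative results of Section 4 use vector-valued labels and no normalization layers. The lower bounds of Theorems 5.1 and 5.2 are worst-case over heads. Scalar labels and training dynamics are natural next steps.

## References

- R. Abboud, İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
- D. Achlioptas. Database-friendly random projections. *J. Comput. Syst. Sci.*, 2003.
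- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.
- D. Angluin. Local and global properties in networks of processors. STOC, 1980.
- P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
- J. Bruna, L. Pillaud-Vivien, A. Zweig. On single index models beyond Gaussian data. arXiv:2307.15804, 2023.
- Y. Chen, Y. Li, K. Liu, F. Ruan. A theory of feature learning in kernel models. arXiv:2310.11736, 2023.
- T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- Z. Dai, M. Karzand, N. Srebro. Representation costs of linear neural networks: analysis and design. NeurIPS, 2021.
- L. C. Evans. *Partial Differential Equations*, 2nd ed. AMS, 2010.
- S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Implicit bias of gradient descent on linear convolutional networks. NeurIPS, 2018.
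- A. Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. ICLR, 2023.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.
- J. Klusowski, A. Barron. Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Trans. Inf. Theory*, 2018.
- L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inf. Theory*, 1979.
- A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas, M. Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. ICLR, 2023.
- F. Ruan, K. Liu, M. Jordan. A compositional kernel model for feature learning. arXiv:2509.14158, 2025.
- R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. SDM, 2021.
- C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 1981.
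- N. Stocks. Suprathreshold stochastic resonance in multilevel threshold systems. *Phys. Rev. Lett.*, 2000.
- N. Tsikouras, Y. Pantis, I. Mitliagkas, C. Tzamos. A derandomization framework for structure discovery: applications in neural networks and beyond. arXiv:2510.19382, 2025.
- Y. Wen, A. Jacot. Which frequencies do CNNs need? Emergent bottleneck structure in feature learning. ICML, 2024.
- R. Young. When does SGD learn a single neuron beyond Gaussian inputs? arXiv:2612.11027, 2026.

## A Related work

**Discarding irrelevant inputs.** Besides the two works discussed in the introduction, Chen et al. (2023) and Ruan et al. (2025) prove denoising at minimizers and stationary points of compositional kernel models. Bruna et al. (2023) and Young (2026) study single-index recovery for non-Gaussian inputs. None of these models shares weights across positions.

**Noise as a resource.** Deterministic anonymous processors cannot break symmetry (Angluin, 1980). Random node features enlarge the class of functions that graph networks can express (Sato et al., 2021; Abboud et al., 2021). Independent noise lets an array of identical threshold units transmit more information (Stocks, 2000), which is the closest precedent for our mechanism. In our setting the target is easily expressed without noise, and it is weight decay that selects the noisy solution.

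**Representation cost.** Weight decay in deep linear networks induces Schatten or Fourier quasi-norms (Gunasekar et al., 2018; Dai et al., 2021). In deep nonlinear networks it penalizes a bottleneck rank (Jacot, 2023; Wen and Jacot, 2024). Theorem 4.3(b) adapts Jacot's Jacobian bound, and part (a) shows that noise and pooling reduce the bottleneck to one channel. The proof of Theorem 4.1(b) is an information-theoretic analogue of layerwise covering (Bartlett et al., 2017).

## B Proof of Lemma 3.1

**Part (a).** The bounded Hessian and finite second moments allow us to differentiate twice under the expectation. Let $H_{st}=\mathbb E\nabla^2_{st}g$ at the given point.

The vector $x_t^\perp$ enters only the $t$-th argument of $g$, and it is independent of all other variables. Stein's lemma (Stein, 1981) gives $\mathbb E[\nabla_tg\,(x_t^\perp)^\top]=H_{tt}W_\perp$. Hence
$$(\nabla_Wf)P_\perp=\Big(\sum_tH_{tt}+2\lambda I\Big)W_\perp. \tag{2}$$

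Write $M=\sum_i\beta_i\beta_i^\top$ and fix a unit vector $v$. Apply $\nabla^2f\succeq-\eta I$ to each perturbation $v\beta_i^\top$ of $B$, and sum over $i$:
$$\sum_{s,t}(\phi_s^\top M\phi_t)\,v^\top H_{st}v\ge-\eta\operatorname{tr}M .$$
The diagonal coefficients equal one, and the off-diagonal terms total at most $\Gamma\mu(M)$ in absolute value. So the symmetric matrix in (2) is at least $(2\lambda-\Gamma\mu(M)-\eta\operatorname{tr}M)I$. The left side of (2) has Frobenius norm at most $\rho$, which proves the bound.

**Part (b).** Choose $\mu'$ with $2\lambda/\Gamma<\mu'<\mu(\Phi,\mathcal G)$. Work in the space of symmetric $T\times T$ matrices supported on the diagonal and the edges. Let $\mathcal K$ be the projection of the cone $\{\Phi M\Phi^\top:M\succeq0\}$ onto this space. It is closed, because the diagonal of a positive semidefinite matrix bounds all its entries.

Let $\mathcal D$ be the compact convex set of matrices in this space with unit diagonal and edge entries in $[-\mu',\mu']$. By the choice of $\mu'$, the sets $\mathcal K$ and $\mathcal D$ are disjoint. Strict separation gives a matrix $H$ in the same space with
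$$\Phi^\top H\Phi\succeq0,\qquad \operatorname{tr}H+\mu'\sum_{s\ne t}|H_{st}|<0 .$$
If $H$ has a nonzero off-diagonal entry, scale it so that $\sum_{s\ne t}|H_{st}|=\Gamma$. Then $\operatorname{tr}H<-2\lambda$. If $H$ is diagonal, scale it until $\operatorname{tr}H<-2\lambda$.

Take a first layer of width one, set $x_t^\parallel=0$, and let
$$g(z)=\tfrac12z^\top Hz+a\sum_t\frac{z_t^4}{1+z_t^2},\qquad a=\|H\|+1 .$$
This head is smooth, has interaction graph $\mathcal G$, and has coupling at most $\Gamma$. Since $g(z)\ge|z|^2-aT$, the objective is coercive in $(W,\Phi B^\top)$ and attains its minimum.

If $W_\perp=0$, then $z$ lies in the column space of $\Phi$, so $f\ge0$. For a unit vector $e\perp U$ and small $\alpha\neq0$,
$$f(\alpha e^\top,0)=\alpha^2\big(\tfrac12\operatorname{tr}H+\lambda\big)+O(\alpha^4)<0 .$$
Thus no global minimizer has $W_\perp=0$. ∎

## C Proofs of Section 4

We use two elementary facts.

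*Rebalancing.* Multiply the matrices $W_l$ by positive constants with product one, and rescale the biases accordingly. By homogeneity of $\sigma$, the function is unchanged. Equalizing the norms gives
$$C=L\Big(\prod_l\|W_l\|_F^2\Big)^{1/L}. \tag{3}$$

*Gates.* For an interval $I=[a,b]$ and $0\le v\le(b-a)/2$, four ReLU units compute
$$G_I(v,\zeta):=\sigma(\zeta-a)-\sigma(\zeta-a-v)-\sigma(\zeta-b+v)+\sigma(\zeta-b)=\min\{v,\operatorname{dist}(\zeta,I^c)\}. \tag{4}$$

### C.1 Proof of Theorem 4.1(a)

Choose $\tau=\tau(\varepsilon)\ge1$ with $\mathbb E(|s_1|-\tau)_+^2\le\varepsilon/8$, and let $\Lambda=40\tau^2k/\sqrt\varepsilon$. Write $\xi$ for the first noise coordinate at a position. Define
$$I_j=\Big[\tfrac{\Lambda(j-1)}k,\tfrac{\Lambda j}k\Big],\qquad p_j=\mathbb P(\Lambda\xi\in I_j)\ge\frac{\varphi(1)}k,$$
where $\varphi$ is the standard normal density. At each position, the network works as follows.

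- Layer 1 computes $\xi_+$ and the units $\sigma(s_j\pm\tau)$. The difference $v_j=\sigma(s_j+\tau)-\sigma(s_j-\tau)$ lies in $[0,2\tau]$, and $v_j-\tau$ is $s_j$ clipped to $[-\tau,\tau]$.
- Layer 2 copies $\xi_+$ and computes the $4k$ units of the gates $G_j=G_{I_j}(v_j,\Lambda\xi_+)$.
- Layer 3 computes $\xi_+$ and $u=\sum_jG_j\in[0,2\tau]$.
- Layers $4,\dots,L-2$ copy these two nonnegative numbers.
- Layer $L-1$ computes the units of the gates $G_{I_j}(u,\Lambda\xi_+)$.
- Layer $L$ outputs $G_{I_j}(u,\Lambda\xi_+)/p_j-\tau$ in coordinate $j$.

Formula (4) applies because $2\tau\le\Lambda/(2k)$. At most one $G_j$ is nonzero, so $G_{I_j}(u,\Lambda\xi_+)=G_j$. The $j$-th output is therefore $G_j/p_j-\tau$.

*Risk.* We have $G_j=v_j\mathbf 1\{\Lambda\xi\in I_j\}$, except when $\Lambda\xi$ lies in $I_j$ within $2\tau$ of an endpoint. Hence
$$\big|\mathbb E[G_j\mid s]/p_j-v_j\big|\le2\tau\cdot\frac{4\tau\varphi(0)}{\Lambda}\cdot\frac k{\varphi(1)}\le\frac{14\tau^2k}{\Lambda}\le\sqrt{\varepsilon/8}.$$
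Including the clipping error, the mean squared bias per coordinate is at most $2(\varepsilon/8+\varepsilon/8)=\varepsilon/2$.

Given $s$, the positions are independent. The variance of a pooled coordinate is at most $4\tau^2/(p_jT)\le17\tau^2k/T$. This is at most $\varepsilon/2$ when $T\ge34\tau^2k/\varepsilon$. Thus $\mathcal R\le\varepsilon$.

*Cost.* With constants depending only on $\varepsilon$, the squared norms of $W_1,W_2,W_3,W_{L-1},W_L$ are $O(k),O(k^3),O(k),O(k^3),O(k^3)$. Every other matrix has squared norm $2$. The product is at most $Ak^{11}2^L$, and (3) gives $C\le C_*$. ∎

### C.2 Proof of Theorem 4.1(b) and of the consequence

We prove the bound for period $r$, which also gives the first claim of Theorem 4.5(c). The argument is invariant under rescaling $s$, so it applies to $s\sim\mathcal N(0,\delta^2I_k)$ as well.

We use the Gaussian rate-distortion bound (Cover and Thomas, 2006, Chapter 10). If $\hat s$ is a function of messages whose mutual information with $s\sim\mathcal N(0,I_k)$ is at most $\mathcal I$ nats, then
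$$\mathbb E|s-\hat s|^2\ge k\,e^{-2\mathcal I/k}. \tag{5}$$

**Lemma C.1 (One transmission step).** Let $h$ be a function of $s$, and let $\bar h$ be a function of earlier messages with $\mathbb E|h-\bar h|^2\le D$. For any matrix $V$ and any $\theta>0$, one further message gives an estimate of $Vh$ with mean squared error at most $\theta D$. It adds at most $\|V\|_F^2/(2\theta)$ to the mutual information with $s$.

**Proof.** If $V=0$ or $D=0$, no message is needed. Otherwise send $Y=h+\nu\zeta$, where $\zeta$ is a fresh standard Gaussian vector and $\nu^2=\theta D/\|V\|_F^2$. Then $\mathbb E|VY-Vh|^2=\theta D$.

Conditional mutual information is at most the mean divergence to any reference law that depends only on the earlier messages. Therefore
$$I(s;Y\mid\text{earlier})\le\mathbb E\,\mathrm{KL}\big(\mathcal N(h,\nu^2I)\,\|\,\mathcal N(\bar h,\nu^2I)\big)\le\frac D{2\nu^2}=\frac{\|V\|_F^2}{2\theta}.\qquad∎$$

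Let $\theta=\sqrt{rC/k}$. If $\theta=0$, the output is constant and $\mathcal R_0\ge1$. If $\theta\ge1/3$, there is nothing to prove. Assume $0<\theta<1/3$.

On clean inputs, $F$ is a convex combination of at most $r$ feedforward networks applied to $s$. Each has cost at most $C$. For each of them, start from the estimate $0$ of $s$, whose error is $k$, and apply Lemma C.1 at every layer. Adding a bias and applying $\sigma$ do not increase the error. The output is thus estimated with mean squared error at most $k\theta^L\le k\theta^2$.

Combining these estimates gives $\hat s$ with $\mathbb E|F-\hat s|^2\le k\theta^2$. The total information is at most $rC/(2\theta)=k\theta/2$. By (5) and the triangle inequality,
$$\sqrt{\mathcal R_0}\ge e^{-\theta/2}-\theta\ge1-\tfrac32\theta .$$
Squaring gives $\mathcal R_0\ge1-3\theta$.

For the consequence, part (a) gives $\inf J\le\varepsilon+\lambda C_*\le2\varepsilon$. If $J<1-\varepsilon$, then $C\le1/\lambda\le\varepsilon^2k/9$. Hence $\mathcal R_0\ge1-\varepsilon>\mathcal R$, which is impossible when $W_\perp=0$. ∎

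### C.3 Proof of Theorem 4.2

**Part (a).** The construction of Appendix C.1 uses a single tap. On clean inputs, all activations are constant across positions. A convolution with taps $V_1,\dots,V_q$ then acts as the matrix $\sum_iV_i$, whose squared Frobenius norm is at most $q\sum_i\|V_i\|_F^2$. Now apply Theorem 4.1(b).

**Part (b), lower bound.** On clean inputs all tokens remain equal, because attention weights sum to one. An attention block then applies its value and output matrices and nothing else. So every block acts as
$$h\mapsto h+V'\psi(Vh)+c,$$
where $\psi$ is $1$-Lipschitz. There are at most $2L$ blocks.

Let $\theta=\sqrt{2LC/k}$, and assume as before that $0<\theta<1/(2e+1)$. Apply Lemma C.1 with parameter $\theta$ to the embedding and the readout. Apply it with parameter $1/(2L)$ to both matrices of every block.

Each block multiplies the root mean squared error by at most $1+1/(2L)$. The final root mean squared error is therefore at most $e\theta\sqrt k$. The information is at most $\frac C2\max(2L,1/\theta)\le LC/\theta=k\theta/2$. By (5), $\sqrt{\mathcal R_0}\ge1-(e+\frac12)\theta$. Thus $\mathcal R_0\ge1-(2e+1)\theta\ge1-10\sqrt{LC/k}$.

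**Part (b), construction.** Set the attention weights to zero, and take the network of Appendix C.1 with $L+1$ matrices. The embedding copies the $k+1$ input coordinates that are used. Block $l$ applies $W_l$, its bias and $\sigma$ to the coordinates written last, and copies the result into fresh coordinates. The readout applies $W_{L+1}$.

This is a chain of $2L+2$ matrices. Four of the copying matrices have squared norm $O(k)$, and the others have squared norm $2$. The product of all squared norms is at most $Ak^{15}4^L$. Rebalancing along the chain gives the bound. ∎

### C.4 Proof of Theorem 4.3

**Part (a).** Let $I_j=[2j-2,2j]$ for $j\le p$, and set $\kappa_j(v)=\mathbb E\,G_{I_j}(v,\xi_+)$. On $(0,1)$ this function is smooth, with
$$\kappa_j'(v)=\mathbb P(2j-2+v<\xi<2j-v)>0 .$$
For a small enough $\alpha>0$, the functions
$$c_j=\kappa_j^{-1}\big(\kappa_j(\tfrac12)+\alpha h_j\big)$$
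are smooth near the cube and take values in $[1/4,3/4]$. Encode all of them in the single nonnegative number
$$u=\xi_++\sum_jG_{I_j}(c_j(s),\xi_+).$$

If $\xi_+\in I_j$, then $u\in I_j$. If $\xi_+$ lies in no interval, then $u=\xi_+$. Let $\pi_j$ denote clipping to $I_j$, which two ReLU units compute. It follows that
$$\pi_j(u)=\pi_j(\xi_+)+G_{I_j}(c_j(s),\xi_+).$$
The bounded output $\big(\pi_j(u)-\mathbb E\pi_j(\xi_+)-\kappa_j(\frac12)\big)/\alpha$ thus has conditional mean $h_j(s)$.

Any function that is $C^\infty$ near a cube is a uniform limit on the cube of networks $a_0+\sum_ia_i\sigma(w_i\cdot s+b_i)$ with $\sum_i|a_i||w_i|$ bounded (Klusowski and Barron, 2018). Rescaling each unit bounds $\sum_i(a_i^2+|w_i|^2)$ as well. Replace each $c_j$ by such an approximation.

Layer 1 computes these units and $\xi_+$. Layer 2 computes the gates and copies $\xi_+$, and layer 3 computes $u$. The next $L-5$ layers copy $u$ at cost one each, and the last two layers decode. Hence $C\le L+A$, with $A$ independent of the accuracy. The bias tends to zero with the approximation error, and the variance is $O(1/T)$.

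**Part (b).** Choose a $q$-dimensional affine slice through the given point and a $q$-dimensional orthogonal projection of the output, so that the resulting map $\tilde h$ has Jacobian determinant $3\Delta>0$ at that point. On a small ball $\mathcal B$ in the slice, $\det D\tilde h\ge2\Delta$.

Suppose that networks of cost at most $C$ have clean risks tending to zero. Their clean outputs $F_n$ are uniformly Lipschitz and $s$ has full support, so $F_n\to h$ uniformly on the cube.

For uniformly Lipschitz maps that converge uniformly, the Jacobian determinants converge weakly (Evans, 2010, §8.2.4). So for large $n$, the restricted and projected map $\tilde F_n$ has $\det D\tilde F_n\ge\Delta$ on a subset of $\mathcal B$ of positive measure.

Almost everywhere, $D\tilde F_n$ is a product of the matrices $W_l$ and of contractions. Its determinant is at most the product, over $l$, of the $q$ largest singular values of $W_l$. By the AM–GM inequality, $\Delta\le(C/(qL))^{qL/2}$. Hence
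$$C\ge qL\,\Delta^{2/(qL)}\ge qL+2\log\Delta .$$
Taking $A>-2\log\Delta$ proves (b).

**Consequence.** Part (a) with $\varepsilon=\lambda$ gives $\inf J\le\lambda(L+A+1)$. A network within $\lambda$ of the infimum has $C\le L+A+2\le qL-A$ and $\mathcal R<\varepsilon_0$. Part (b) gives $\mathcal R_0\ge\varepsilon_0>\mathcal R$, so $W_\perp\ne0$. ∎

### C.5 Proof of Theorem 4.5

Fix a local minimum. For $\alpha>-1$ and $c_1,\dots,c_T\in U^\perp$, let $Q(\alpha,c)$ be the unregularized objective when each $x_t^\perp$ is replaced by $(1+\alpha)x_t^\perp+c_t$.

The function $Q$ is the integral of a function of at most quadratic growth against a Gaussian density with mean $c$ and variance $(1+\alpha)^2$. It is therefore smooth, and the heat equation gives
$$\partial_\alpha Q=\sum_t\Delta_{c_t}Q\quad\text{at }(0,0). \tag{6}$$
Varying $\alpha$ amounts to replacing $W$ by $W+\alpha W_\perp$. Local minimality gives
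$$\partial_\alpha Q=-2\lambda\|W_\perp\|_F^2. \tag{7}$$

**Part (a).** Varying $c_t$ amounts to shifting the bias at position $t$ by $Wc_t$. So each $\Delta_{c_t}Q\ge0$, and (6) and (7) force $W_\perp=0$.

**Part (b).** Now we can only apply a common shift to all positions in a residue class. Summing the corresponding nonnegative Laplacians over the classes gives
$$0\le\sum_t\Delta_{c_t}Q+\sum_{\substack{t\ne t'\\ t\equiv t'\ (\mathrm{mod}\ r)}}\nabla_{c_t}\cdot\nabla_{c_{t'}}Q. \tag{8}$$
The last sum has at most $T(\lceil T/r\rceil-1)\le T^2/r$ terms.

Let $v=\mathbb E|y|^2$, and let $K$ be the Lipschitz constant of $N$. Let $m_t(c_t)$ be the mean output of position $t$, conditional on the signal and the label. The only part of $Q$ that involves both $c_t$ and $c_{t'}$ is
$$\frac2{vT^2}\,\mathbb E\langle m_t(c_t),m_{t'}(c_{t'})\rangle .$$
Since $\|Dm_t\|_F\le K\|W_\perp\|_F$, each term of the last sum in (8) is at most $2K^2\|W_\perp\|_F^2/(vT^2)$. Combining this with (6) and (7),
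$$0\le-2\Big(\lambda-\frac{K^2}{vr}\Big)\|W_\perp\|_F^2 .$$
If $J\le1$, then $C\le1/\lambda$, so $K^2\le\prod_{l\ge2}\|W_l\|_F^2\le(\lambda(L-1))^{-(L-1)}$. The hypothesis makes the bracket positive, and hence $W_\perp=0$.

**Part (c).** The lower bound was proved in Appendix C.2. For the second claim, modify the construction of Appendix C.1. At positions $t\equiv j\pmod k$, replace the unit $\xi_+$ by the constant $(j-\frac12)/k$, and set $p_j=1/k$. The pooled output is then exactly the clipped signal, and the norm bounds are unchanged. ∎

## D Proofs of Section 5

### D.1 Proof of Theorem 5.2

**Part (a).** Draw the $\phi_t$ independently and uniformly from $\{\pm r^{-1/2}\}^r$. By Hoeffding's inequality and a union bound, some pair has $|\phi_s\cdot\phi_t|>\lambda/\Gamma$ with probability at most $T^2e^{-r\lambda^2/(2\Gamma^2)}<1$. Fix an outcome with no such pair, and apply Lemma 3.1(a) with $M=I$.

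**Part (b).** Lemma 3.1(b) forces $\mu(\Phi,\mathcal G)\le\epsilon$. So some $T\times T$ matrix of rank at most $r$ has unit diagonal and off-diagonal entries at most $\epsilon$ in absolute value. For $T^{-1/2}\le\epsilon<1/4$, every such matrix has rank at least $c\,\epsilon^{-2}\log T/\log(1/\epsilon)$ (Alon, 2009).

**Part (c).** For a map $F=(F_u)_u$ between indexed families of vectors, define
$$n_1(F)=\sup\max_u\sum_s\|\partial_sF_u\|,\qquad n_2(F)=\sup\max_u\sum_{s,t}\|\partial_s\partial_tF_u\| .$$
Both quantities are subadditive. The chain rule gives
$$n_1(F\circ G)\le n_1(F)n_1(G),\qquad n_2(F\circ G)\le n_2(F)n_1(G)^2+n_1(F)n_2(G).$$
For tokenwise maps and averages, both are bounded independently of $T$.

An attention head first computes logits $a_{us}$ and values $v_s$. Each depends on at most two tokens and has bounded derivatives. The head then outputs $\sum_s\pi_sv_s$, where $\pi$ is the softmax of the unmasked logits and $|v_s|\le V$ for some constant $V$.

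From $\partial_i\pi_s=\pi_s(\mathbf 1_{s=i}-\pi_i)$ we obtain
$$\sum_{s,i}|\partial_i\pi_s|\le2,\qquad\sum_{s,i,j}|\partial_i\partial_j\pi_s|\le6 .$$
So this second step has $n_1\le2V+1$ and $n_2\le6V+4$. Composing the layers bounds $n_2(g)$, and hence the coupling, independently of $T$. ∎

### D.2 Proof of Theorem 5.3

**Part (a).** Let $S=\mathbb E[Fs^\top]/\delta^2$, with singular values $\varsigma_1,\dots,\varsigma_k$. Bessel's inequality gives $\|S-I\|_F^2\le k\mathcal R\le k\varepsilon$. Since $\sum_i(\varsigma_i-1)^2\le\|S-I\|_F^2$, for every $p\in(0,1]$ we have
$$\sum_i\varsigma_i^p\ge\sum_i\min(\varsigma_i,1)\ge(1-\sqrt\varepsilon)k. \tag{9}$$

By Stein's lemma, $S=\mathbb E\,\partial_sF=W_LMV$. Here $V$ consists of the first $k$ columns of $W_1$, and
$$M=\mathbb E[D_{L-1}W_{L-1}\cdots W_2D_1],$$
where the $D_l$ are diagonal $0/1$ matrices. By convexity of norms:

- for $L=2$, the operator norm of $M$ is at most $1$;
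- for $L=3$, its Frobenius norm is at most $\|W_2\|_F$;
- for $L\ge4$, its nuclear norm is at most $\prod_{l=2}^{L-1}\|W_l\|_F$.

Let $p=\max(2/L,1/2)$. In each case, Hölder's inequality for Schatten quasi-norms gives
$$\Big(\sum_i\varsigma_i^p\Big)^{1/p}\le\prod_l\|W_l\|_F\le(C/L)^{L/2}.$$
Combining this with (9) proves the claim, since $2/(Lp)=\min(1,4/L)$.

**Part (b).** Fix a small $\beta>0$. Write $\xi_1,\dots,\xi_k$ for $k$ noise coordinates at a position, and let $\zeta_j=\beta^L\xi_j$. At that position, the network computes
$$u=\max\Big\{-1,\ \sum_i\big(|s_i+\zeta_i|-|\zeta_i|\big)\Big\}$$
and outputs $|u+\zeta_j|-|\zeta_j|$ in coordinate $j$.

Layer 1 holds the $2k$ units $\sigma(\pm(s_i+\zeta_i))$. Layers $2,\dots,L-2$ hold the single unit $u+1$. Layer $L-1$ holds the $2k$ units $\sigma(\pm(u+\zeta_j))$.

In addition, each hidden layer $l$ holds the $2k$ units $\beta^l\sigma(\pm\xi_j)$. These supply $\zeta_j$ and $|\zeta_j|$ where needed, and all weights into and out of them are at most $\beta$ in absolute value.

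As $\beta\to0$, the squared norms of the matrices tend to $2k,2k,1,\dots,1,2k,2k$. By (3), we may fix $\beta$ so that $C\le L(3k)^{4/L}$.

Write $s=\delta z$ and $\omega=(\operatorname{sign}\xi_j)_{j\le k}$. As $\delta\to0$, the output of the position divided by $\delta$ converges almost surely to $\omega\omega^\top z$. This is a random-sign sketch (Achlioptas, 2003) followed by its transpose. Each coordinate is dominated by $\sum_i|z_i|$, so the convergence also holds in $L^2$.

We have $\mathbb E\,\omega\omega^\top=I$ and $\mathbb E|\omega\omega^\top z-z|^2=k(k-1)$, and the signs are independent across positions. Therefore $\mathcal R\to(k-1)/T<\varepsilon$. ∎
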